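# The KPZ equation in a half space and the stochastic Airy operator: the unbinding transition at finite time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free energy of a directed polymer unbinding from a wall has, at large time, the statistics of an outlier eigenvalue. We show that there is an exact correspondence at every time $t>0$ and for every wall parameter $A\in\mathbb R$. For the flat initial condition, the partition function at the wall has the law of $2e^{-t/12}\,\mathrm{Tr}(e^{\mathcal L_{\rm Robin}}-e^{\mathcal L_{\rm Dirichlet}})$, where $\mathcal L$ is a rescaled $\beta=2$ stochastic Airy operator and the Robin parameter is $A+\frac12$. Hence, at fixed $(A+\frac12)t^{1/3}$, the rescaled height increases stochastically to the Baik–Ben Arous–Péché distribution. For the droplet initial condition, the Laplace transform at the wall is the mean of an explicit product over the two spectra of the $\beta=4$ operator. This extends the GOE formula known at $A=-\frac12$ to all $A$.

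## I. Introduction

A directed polymer in a random half space unbinds from an attractive wall at $A=-\frac12$ [2]. Barraquand and Le Doussal [1] solved the corresponding KPZ equation with flat initial condition (IC). Near the transition, at large time, they found the Baik–Ben Arous–Péché (BBP) distribution of the top eigenvalue of a spiked random matrix [3]. The same law appears in zero-temperature models [4] and in the log-gamma polymer [5]. At finite time, however, their kernel contains a ratio of Gamma functions with infinitely many poles, and does not look like a rank-one perturbation. Is there nevertheless a spiked matrix behind the polymer at finite time?

Exact relations with random matrices are known for the droplet IC in two cases. In the full space, the Laplace transform is a multiplicative functional of the GUE Airy points [6]. Equivalently, the solution is a randomly weighted sum of their exponentials [7]. In the half space at $A=-\frac12$, it is a multiplicative functional of the GOE points [8, 9]. Neither relation contains a free wall parameter. For general $A$ there is a Fredholm Pfaffian, predicted in [10] and proved in [11] through free fermions at positive temperature. On the random matrix side, a spike becomes a Robin boundary condition for the stochastic Airy operator [12, 13], whose semigroup was studied in [14].

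In this paper we show that this Robin condition is the wall of the polymer. The partition function is described by two interlacing spectra, those of one operator with Robin and with Dirichlet boundary condition. The results are identities in law for fixed $A$ and $t$.

The paper is organized as follows. Section II defines the polymer and the operator. Sections III and IV state the results for the flat and droplet IC. Section V proves both at once, with details in Appendices A–C.

## II. Half-space KPZ equation

We use the units of [1]. The height is $h=\log Z$, where
$$\partial_tZ=\partial_x^2Z+\sqrt2\,\xi Z\quad(x\ge0),\qquad \partial_xZ|_{x=0}=AZ|_{x=0},\tag{1}$$
and $\xi$ is a space-time white noise. Let $Z_A(x,t|y,0)$ be the fundamental solution, whose mean is the Robin heat kernel. The flat IC gives $Z_A^f(0,t)=\int_0^\infty Z_A(0,t|x,0)\,dx$. Throughout we write
$$u=A+\tfrac12 .$$

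For $\beta\in\{2,4\}$ and a standard Brownian motion $b$, consider on $L^2(\mathbb R_+)$ the operator
$$\mathcal L_\beta=t\,\partial_x^2+\sqrt{2t}\;b'(x)-\tfrac\beta2\,x .\tag{2}$$
Its random potential has the law of the noise in (1) integrated over $[0,t]$. Let $\lambda_1>\lambda_2>\dots$ be its eigenvalues with the condition $f'(0)=uf(0)$. Let $\mu_1>\mu_2>\dots$ be its eigenvalues with the condition $f(0)=0$, for the same $b$. They interlace: $\lambda_k\ge\mu_k\ge\lambda_{k+1}$.

Put $\ell=(2t/\beta)^{1/3}$. Rescaling $x$ by $\ell$ turns $\mathcal L_\beta$ into $-\frac{\beta\ell}2\mathcal H_\beta$, where $\mathcal H_\beta=-\partial^2+x+\frac2{\sqrt\beta}b'$ is the stochastic Airy operator, with Robin parameter $\ell u$. For $\beta=2$, the variable $t^{-1/3}\lambda_1$ has the BBP distribution $F_a^{\rm BBP}$ with $a=ut^{1/3}$, and $t^{-1/3}\mu_1$ has the GUE Tracy–Widom distribution [13].

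We also need the full-line solution $Z^{(A)}$ with IC $\mathbf 1_{x\ge0}e^{B(x)-ux}$, where $B$ is a standard Brownian motion. It satisfies
$$Z_A^f(0,t)\overset{d}{=}2Z^{(A)}(0,t).\tag{3}$$
This was found in [1] by matching moments, and a lattice version was proved in [5]. Appendix A carries out the continuum limit.

## III. Flat initial condition

### A. Finite-time identity

**Theorem 1.** *Let $\beta=2$. For every $A\in\mathbb R$ and $t>0$,*
$$Z_A^f(0,t)\overset{d}{=}2e^{-t/12}\sum_{k\ge1}\big(e^{\lambda_k}-e^{\mu_k}\big).\tag{4}$$

The sum, which we denote by $\Sigma$, is the difference of the traces of the two semigroups. It is also the integral of $e^x$ over $\bigcup_k[\mu_k,\lambda_k]$, the support of the spectral shift function. By (3), the same sum describes the full-space equation with half-Brownian IC.

### B. Large-time limit

Let $\chi_t=t^{-1/3}\big(\log Z_A^f(0,t)+\frac t{12}-\log2\big)$.

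**Corollary.**

*(i) Fix $a\in\mathbb R$ and take $A=-\frac12+at^{-1/3}$. For every $r$, $\mathbb P(\chi_t\le r)$ is nonincreasing in $t\in(0,\infty)$ and tends to $F_a^{\rm BBP}(r)$. In particular, it is at least $F_a^{\rm BBP}(r)$ at all times.*

*(ii) Fix $A<-\frac12$. There are $C,\kappa>0$ such that, for $t\ge1$, one can couple $\chi_t$ and $\lambda_1$ so that $|t^{1/3}\chi_t-\lambda_1|\le Ce^{-u^2t/3}$ outside an event of probability $Ce^{-\kappa t}$.*

Thus the BBP law describes the whole bound phase up to exponentially small errors.

*Proof.* (i) Put $\tau=t^{1/3}$. The set $S=\bigcup_k[e^{\mu_k/\tau},e^{\lambda_k/\tau}]$ has a law depending only on $a$. By (4), $e^{\chi_t}$ has the law of $N_\tau=(\int_Sd(y^\tau))^{1/\tau}$.

The image $S'$ of $S$ under $y\mapsto y^\tau$ has length $N_\tau^\tau$. For $\tau'>\tau$, the measure $d(z^{\tau'/\tau})$ has an increasing density, so it gives $S'$ at least the mass of $[0,N_\tau^\tau]$. This says $N_{\tau'}\ge N_\tau$. Finally, $N_\tau\to\max S$.

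(ii) Interlacing gives $e^{\lambda_1}-e^{\mu_1}\le\Sigma\le e^{\lambda_1}$. The trial function $\sqrt{2|u|}\,e^{ux}$ bounds $\lambda_1$ below by a Gaussian variable of mean $u^2t-\frac1{2|u|}$ and variance $2|u|t$. Together with the Tracy–Widom upper tail for $\mu_1$, this gives $\lambda_1-\mu_1\ge u^2t/3$ outside an event of probability $Ce^{-\kappa t}$. ∎

## IV. Droplet initial condition

For $s>0$ define
$$\varphi(x)=\Big(\frac{1+\sqrt{1+4se^x}}2\Big)^2 .$$

**Theorem 2.** *Let $\beta=4$. For every $A\in\mathbb R$ and $t,s>0$,*
$$\mathbb E\,e^{-se^{t/12}Z_A(0,t|0,0)}=\mathbb E\prod_{k\ge1}\frac{\big(\varphi(\lambda_k)/\varphi(\mu_k)\big)^{A+1/2}}{\sqrt{(1+4se^{\lambda_k})(1+4se^{\mu_k})}} .\tag{5}$$

At $A=-\frac12$ the numerator disappears, and the two spectra together form the GOE edge process, as one sees from (9) below. This is the formula of [8, 9]. For other $A$, the two spectra form the GOE–GSE crossover process associated with [4, 15]. The wall then enters both through the process and through the alternating powers of $\varphi$.

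## V. Derivation

Put $Y_2=e^{t/12}Z^{(A)}(0,t)$ and $Y_4=e^{t/12}Z_A(0,t|0,0)$. We use two known formulas, valid for $u>0$. Below, $\iint$ denotes integration over $z,w\in c+i\mathbb R$, with $0<c<\min(u,\frac12)$, against
$$e^{t(z^3+w^3)/3-zr-wr'}\frac{dz\,dw}{(2\pi i)^2}.$$

By [16], $\mathbb Ee^{-sY_2}=\det(1-\mathsf K)_{L^2(\mathbb R_+)}$, where
$$\mathsf K(r,r')=\iint\frac{\pi s^{z+w}}{\sin\pi(z+w)}\,\frac{\Gamma(u-w)}{\Gamma(u+z)} .\tag{6}$$
By [11, Theorem 1.3], $\mathbb Ee^{-sY_4}=\mathrm{Pf}(J-\mathsf L)_{L^2(\mathbb R_+)}$, where $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and, for $i,j\in\{0,1\}$,
$$\mathsf L_{ij}(r,r')=\iint z^iw^js^{z+w}\,\Gamma(2z)\Gamma(2w)\frac{\Gamma(u-z)\Gamma(u-w)}{\Gamma(u+z)\Gamma(u+w)}\,\frac{\sin\pi(z-w)}{\sin\pi(z+w)} .\tag{7}$$

Let $\Phi=e^{-s\Sigma}$ if $\beta=2$, and let $\Phi$ be the product in (5) if $\beta=4$. In view of (3), both theorems amount to
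$$\mathbb Ee^{-sY_\beta}=\Psi(u):=\mathbb E\,\Phi .\tag{8}$$
We compute $\Psi$ from a finite ensemble, match it with (6) and (7) for $u>0$, and continue analytically to $u\le0$. The parameters $s$ and $t$ are fixed, and constants may depend on them.

### A. A finite ensemble

Let $n$ be large and even, and set
$$N=\beta n/2,\qquad\alpha=(2N/t)^{1/3},\qquad L=t\alpha^2 .$$
For $u>-\alpha$, consider points $\lambda_1>\mu_1>\dots>\lambda_n>\mu_n>-L$ with density proportional to
$$\Delta(\lambda)\Delta(\mu)\prod_{i,j}|\lambda_i-\mu_j|^{\beta/2-1}\prod_ke^{-\alpha(\lambda_k+\mu_k)-u(\lambda_k-\mu_k)},\tag{9}$$
where $\Delta$ is the Vandermonde determinant.

**Lemma 1.** *The total mass of (9) is a constant times $(\alpha+u)^{-N}$, and the law of $\mu$ does not depend on $u$. For every real $u$, as $n\to\infty$, any fixed number of top points converge jointly in law to the eigenvalues of Section II.*

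The proof is in Appendix B. Let $\Psi_N(u)$ be the mean of $\Phi$ in this ensemble.

Let $V$ be the span of the functions $f_j=x^je^{-\alpha x}\mathbf 1_{x>-L}$, $0\le j<N$. We use the bilinear pairing $\langle f,g\rangle=\int fg$. For a kernel $T$, let $D[T]$ be the determinant ($\beta=2$) or the Pfaffian ($\beta=4$) of the matrix $\langle f_j,Tf_k\rangle$.

Put $y(x)=x-\log\varphi(x)$, so that $y'=(1+4se^x)^{-1/2}$. Define
$$T_s^u(x,x')=\begin{cases}\mathbf 1_{x>x'}\,e^{-u(x-x')-s(e^x-e^{x'})},&\beta=2,\\[2pt] \operatorname{sgn}(x-x')\,y'(x)\,y'(x')\,e^{-u|y(x)-y(x')|},&\beta=4.\end{cases}\tag{10}$$
For $s=0$ we have $y(x)=x$.

For ordered points, $\det[\mathbf 1_{\lambda_i>\mu_j}]$ is the indicator of interlacing. A skew matrix with entries $a_ib_j$ above the diagonal has Pfaffian $a_1b_2a_3b_4\cdots$. The Andréief and de Bruijn identities therefore give
$$\Psi_N(u)=D[T_s^u]/D[T_0^u],\qquad D[T_0^u]=C_N(\alpha+u)^{-N}.\tag{11}$$
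In particular, $\Psi_N$ is analytic for $|u|<\alpha$.

As in [17], we turn this ratio into a Fredholm determinant by inverting $T_0^u$ on $V$. Let
$$\rho(z)=\frac{\alpha+z}{\alpha-z},\qquad F_N(z)=e^{-Lz}\rho(z)^N .$$
Then $F_N(z)\to e^{tz^3/3}$ locally uniformly. Take
$$(q_0,q_1)=(1,\;z+u)\quad(\beta=2),\qquad(q_0,q_1)=\Big(\frac{z+u}{2z},\;\frac{z+u}2\Big)\quad(\beta=4).$$
With a small clockwise circle around $\alpha$, define
$$p_j(x)=\mathbf 1_{x>-L}\oint q_j(z)F_N(z)e^{-zx}\frac{dz}{2\pi i}\;\in V .\tag{12}$$
Write $[f,g]=f\otimes g$ if $\beta=2$, and $[f,g]=f\otimes g-g\otimes f$ if $\beta=4$. For $x,x'>-L$, set
$$\mathsf R(x,x')=\int_0^\infty[p_0,p_1](x+r,x'+r)\,dr ,\tag{13}$$
and set $\mathsf R=0$ otherwise. For $\beta=4$ this is, up to sign, an entry of the correlation kernel in [18].

To estimate these kernels, fix $K\ge2$ and $0<c\le\frac18$, and let $\omega(x)=e^{cx}+e^{Kx}$. Let $\mathcal H=L^2(\omega^2dx)$, with dual $\mathcal H^*=L^2(\omega^{-2}dx)$. We measure $\mathsf R$ in $\mathcal H\otimes\mathcal H$, and perturbations $G$ of $T_0^u$ in $\mathcal H^*\otimes\mathcal H^*$.

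**Lemma 2.** *Let $u$ be complex with $|u|\le M$, and let $N$ be large.*

*(a) $\mathsf R\,T_0^uf=f$ for $f\in V$, and $\mathsf R\,e^{-u(\cdot+L)}=-p_0$.*

*(b) $\|p_j\|_{\mathcal H}$ and $\|\mathsf R\|$ are at most $Cc^{-C}$, with $C$ independent of $N$, $c$ and $u$.*

*(c) For fixed $c$, $p_j$ converges in $\mathcal H$ to $\int_{c+i\mathbb R}q_j(z)e^{tz^3/3-zx}\frac{dz}{2\pi i}$. Moreover, $\mathsf R$ converges in $\mathcal H\otimes\mathcal H$ to the kernel $\mathsf R_\infty$ given by (13) with these limits.*

This is also proved in Appendix B. It follows that
$$\Big(\frac{D[T_0^u+G]}{D[T_0^u]}\Big)^{\beta/2}=\det(1+\mathsf RG),\qquad|\det(1+\mathsf RG)|\le e^{\|\mathsf R\|\,\|G\|}.\tag{14}$$

Call a kernel $G$ *admissible* if, with $m=\max(x,x')$,
$$|G(x,x')|\le Ce^{-2c|x-x'|}\big(e^{m/2}+e^{(K-1)m}\big).\tag{15}$$
Direct integration then gives $\|G\|\le C'c^{-1/2}$. Where $T_0^u\neq0$, the ratio $T_s^u/T_0^u$ is $1+O(e^m)$ for $m<0$ and $O(e^{Mm})$ for $m>0$. Hence $T_s^u-T_0^u$ is admissible when $\operatorname{Re}u\ge2c$, $|u|\le M$ and $K\ge2M+2$.

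**Lemma 3.** *$\Psi_N(u)\to\Psi(u)$ for every real $u$.*

*Proof.* For $\beta=2$, we have $0\le\Phi\le1$, and the terms of $\Sigma$ with index larger than $k$ sum to at most $e^{\mu_k}$. Lemma 1 concludes.

For $\beta=4$, first let $u>0$, and put $g(x)=e^{x/2}+e^{\theta x}$ with $\theta\ge1$. The kernel $(1+g)T_0^u(1+g)-T_0^u$ is admissible for large $K$. By (14),
$$\sup_N\mathbb E\prod_k(1+g(\lambda_k))(1+g(\mu_k))<\infty .\tag{16}$$
Since the law of $\mu$ does not depend on $u$, the sum $\sum_je^{\mu_j/2}$ is tight for every real $u$. The factors of index larger than $k$ contribute at most $Ce^{\mu_k/2}\sum_je^{\mu_j/2}$ to $|\log\Phi|$. Thus $\Phi$ converges in law.

By interlacing, $\Phi\le\varphi(\lambda_1)^{\max(u,0)}$. This is uniformly integrable, trivially for $u\le0$ and by (16) for $u>0$. ∎

### B. The unbound phase

Let $u>0$, $G=T_s^u-T_0^u$ and $c=\min(u/2,1/8)$. Lemmas 2 and 3 give $\Psi(u)^{\beta/2}=\det(1+\mathsf R_\infty G)$.

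Equation (13) factors $\mathsf R_\infty$ into Hilbert–Schmidt operators through $L^2(\mathbb R_+)$. Exchanging the factors, we obtain $\det(1+\mathsf G_{10})$ for $\beta=2$ and $\det(1+J\mathsf G)$ for $\beta=4$. Here
$$\mathsf G_{ij}(r,r')=\iint q_i(z)q_j(w)\hat G(z,w),\qquad\hat G(z,w)=\int_{\mathbb R^2}e^{-zx-wx'}G(x,x')\,dx\,dx' .$$

For $\beta=2$, put $\zeta=z+w$ and $d=x-x'$. Since $\int e^{-\zeta x}(e^{-ke^x}-1)\,dx=\Gamma(-\zeta)k^\zeta$ for $k>0$,
$$\hat G=s^\zeta\,\Gamma(-\zeta)\int_0^\infty e^{-(u-w)d}(1-e^{-d})^\zeta\,\mathrm dd=-\frac{\pi s^\zeta}{\sin\pi\zeta}\,\frac{\Gamma(u-w)}{\Gamma(1+u+z)} .\tag{17}$$
Multiplying by $q_1(z)=z+u$ gives $\mathsf G_{10}=-\mathsf K$. So the Gamma functions found in [1] come from a single spike and a beta integral.

For $\beta=4$, Appendix C shows that
$$\hat G=s^{z+w}B_z(u)B_w(u)\frac{\sin\pi(z-w)}{\sin\pi(z+w)},\qquad B_z(k)=\frac{\Gamma(1+2z)\Gamma(k-z)}{\Gamma(1+k+z)} .\tag{18}$$
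Since $q_0(z)B_z(u)=\Gamma(2z)\Gamma(u-z)/\Gamma(u+z)$, we get $\mathsf G=\mathsf L$. Hence $\Psi(u)^2=\det(1+J\mathsf L)=\mathrm{Pf}(J-\mathsf L)^2$.

Both sides of (8) are nonnegative, so (8) holds for $u>0$ in both cases.

### C. The bound phase

The left side of (8) extends to an entire function of $u$ (Appendix A). It remains to prove the same for $\Psi$. We claim that, for $|u|\le M$, $\operatorname{Re}u\ne0$ and all large $N$,
$$|\Psi_N(u)|\le\exp\big(C|\operatorname{Re}u|^{-C}\big).\tag{19}$$

The Levinson–Sjöberg theorem [19] states that analytic functions bounded by a decreasing function $\mathsf M(|\operatorname{Re}u|)$, with $\int_0\log^+\log^+\mathsf M<\infty$, form a locally bounded family. Given (19), Vitali's theorem and Lemma 3 therefore show that $\Psi$ is entire. Then (8) holds for all real $u$.

Take $c=\min(|\operatorname{Re}u|/2,1/8)$ and $K=2M+2$. For $\operatorname{Re}u>0$, (19) follows from (14), (15) and Lemma 2(b).

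Now let $u=-v$ with $\operatorname{Re}v>0$. From here on, $\mathsf R$ and $p_0$ are taken at parameter $v$. The kernel $T_s^{-v}$ grows away from the diagonal, but the growing part has rank one or two. Define
$$\psi_+=e^{vx-se^x},\quad\psi_-=\mathbf 1_{x<0}/\psi_+\quad(\beta=2),\qquad\qquad\psi_\pm=y'e^{\pm vy}\quad(\beta=4),$$
and
$$\tilde T=T_s^{-v}-[\psi_+,\psi_-],\qquad\tilde T_0=-(T_0^v)^\top,\qquad\tilde G=\tilde T-\tilde T_0 .$$

The kernel $\tilde G$ is admissible. For $\beta=4$, this holds because $\tilde T=T_s^v$ and $\tilde T_0=T_0^v$. For $\beta=2$, we have
$$\tilde T=\frac{\psi_+(x)}{\psi_+(x')}\,(\mathbf 1_{x'<x}-\mathbf 1_{x'<0}).$$
This equals $\tilde T_0\,(1+O(e^{x'}))$ for $x'<0$, and is bounded by $e^{Mx}\mathbf 1_{x>x'}$ for $x'>0$. In both cases $|\psi_+|\le e^{x\operatorname{Re}v}$, so $\|\psi_+\|_{\mathcal H^*}\le Cc^{-1/2}$.

Let $\delta[G]=D[\tilde T_0+G]/D[\tilde T_0]$. The inverse of $\tilde T_0$ on $V$ is $-\mathsf R^\top$, so $|\delta[G]|\le e^{\|\mathsf R\|\|G\|}$ as in (14). Set
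$$\mathcal B(\psi)=\delta\big[\tilde G+[\psi_+,\psi]\big]-\delta[\tilde G].$$
A determinant or Pfaffian changes under such a perturbation by the factor $1+\psi^\top\tilde T^{-1}\psi_+$, where everything is restricted to $V$. Thus $\mathcal B$ is linear and depends only on the pairing of $\psi$ with $V$. Moreover,
$$\mathcal B(\tilde T^\top p)=\delta[\tilde G]\,\langle p,\psi_+\rangle\qquad(p\in V).$$
These statements extend by continuity to singular $\tilde T$.

By (11), $D[T_0^{-v}]=\rho(v)^ND[\tilde T_0]$. Therefore
$$\Psi_N(-v)=\rho(v)^{-N}\delta[\tilde G]+\mathcal B\big(\rho(v)^{-N}\psi_-\big).$$
On $x>-L$, decompose
$$\rho(v)^{-N}\psi_-=F_N(v)^{-1}e^{-v(x+L)}+r_N,\qquad r_N=\rho(v)^{-N}(\psi_--e^{-vx}).$$
The factor $F_N(v)^{-1}$ is bounded. On $(-L,0)$ we have $|r_N|\le Ce^{-(x+L)\operatorname{Re}v}e^x\le Ce^x$, and on $\mathbb R_+$ we have $|r_N|\le C$. So $\|r_N\|_{\mathcal H^*}\le C$.

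The first term of the decomposition has a large norm. However, by Lemma 2(a), $e^{-v(\cdot+L)}$ has the same pairing with $V$ as $\tilde T_0^\top p_0=\tilde T^\top p_0-\tilde G^\top p_0$. We conclude that
$$\Psi_N(-v)=\Big(\rho(v)^{-N}+\frac{\langle p_0,\psi_+\rangle}{F_N(v)}\Big)\delta[\tilde G]+\mathcal B\Big(r_N-\frac{\tilde G^\top p_0}{F_N(v)}\Big).\tag{20}$$
Here $|\rho(v)^{-N}|\le1$, and every function or kernel has norm at most $Cc^{-C}$. This proves (19), and with it Theorems 1 and 2. ∎

## VI. Conclusion

At the wall, the law of the half-space KPZ height is determined at every time by the Robin and Dirichlet spectra of one random Schrödinger operator. The operator sees the time-averaged noise, a wall of parameter $A+\frac12$, and a linear potential whose slope is the number of pinned ends of the polymer. In the bound phase with flat IC, the free energy is the outlier eigenvalue up to exponentially small errors.

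The proof compares Laplace transforms and gives no pathwise construction. Finding one remains open, as does the extension to the Brownian initial conditions of [1].

## Appendix A: Two properties of the partition functions

### 1. Proof of (3)

Consider the trapezoid $\{1\le i\le j\le2n+1-i\}$ and the rectangle $\{1\le i\le n,\ 1\le j\le n+1\}$. Give their sites independent inverse gamma weights of parameter $2\theta$. On the diagonal of the trapezoid and on the first column of the rectangle, use the parameter $\theta+u$ instead.

Theorem 1.4 of [5] states that two partition functions of up-right paths from $(1,1)$ have the same law. The first ends anywhere on the side $i+j=2n+1$ of the trapezoid. The second ends at the corner $(n,n+1)$ of the rectangle.

Take $\theta=k+\frac12$ and $n=\lfloor k^2t\rfloor$, multiply all weights by $k$, and let $k\to\infty$. Use the coordinates $(j-i)/k$ for space and $(i+j)/2k^2$ for time. Then $k$ times a point-to-point partition function converges in law, locally uniformly in the endpoints, to the fundamental solution on the half-line or on the line [20].

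The first partition function is a Riemann sum of mesh $2/k$ over the endpoint. Its limit is $\frac12\int_0^\infty Z_A(x,t|0,0)\,dx$, which has the law of $\frac12Z_A^f(0,t)$ by time reversal.

Decompose the second according to where the path leaves the first column. This gives a Riemann sum of mesh $1/k$. The product of the weights along that column is independent of the other weights, and converges to $e^{B(x)-ux}$ by Donsker's theorem. The limit is $Z^{(A)}(0,t)$.

It remains to discard the terms with $x>R$. Bulk weights have mean $\frac12$, and the special weights have mean $k/(k+A)$. In the rectangle, these terms therefore have total mean at most $C\int_R^\infty e^{Cx-x^2/C}dx$. In the trapezoid, their mean is at most $\mathbb E[e^{C\mathcal N/k}\mathbf 1_{|S|>Rk}]$, where $S$ is the endpoint of a simple random walk of $2n-1$ steps and $\mathcal N$ counts its visits to zero. By Cauchy–Schwarz, this tends to zero as $R\to\infty$, uniformly in $k$.

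### 2. Analyticity in $u$

Let $\Xi$ be a random measure on $\mathbb R_+$, independent of $B$, with $\mathbb E\,\Xi[k,k+1)\le Ce^{-\kappa k^2}$. Put $X_k=\int_{[0,k)}e^{B}d\Xi$. The Cameron–Martin formula gives
$$\mathbb E\,e^{-\int e^{B(x)-ux}\Xi(dx)}=1+\sum_{k\ge0}\mathbb E\Big[(e^{-X_{k+1}}-e^{-X_k})\,e^{-uB(k+1)-u^2(k+1)/2}\Big].$$
For complex $u$, the $k$-th term is bounded by $Ce^{-\kappa k^2+C(1+|u|^2)(k+1)}$. The sum is therefore entire, with local bounds depending only on $C$ and $\kappa$. This covers $Y_2$, where $\Xi$ is proportional to the full-line fundamental solution.

For $Y_4$, Parekh's identity [21, Theorem 1.1] states that, for all real $A$,
$$Z_A(0,t|0,0)\overset d=\lim_{\epsilon\to0}\epsilon^{-1}\int_0^\infty e^{B(x)-ux}Z_{\rm Dir}(\epsilon,t|x,0)\,dx ,$$
where $Z_{\rm Dir}$ solves (1) with Dirichlet boundary condition. The measures $\epsilon^{-1}Z_{\rm Dir}(\epsilon,t|x,0)\,dx$ satisfy the Gaussian bound uniformly in $\epsilon\le1$. Vitali's theorem concludes.

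## Appendix B: The finite ensemble

### 1. Proof of Lemma 1

Let $W$ be the spiked bidiagonal $\beta$-Laguerre matrix of [13, Eq. (1.2)], with parameters $n$ and $p=n+2/\beta$. Let $\mu_k+L$ and $\lambda_k+L$ be the eigenvalues of $\frac\beta{4\alpha}W^\top W$ for the spike values $0$ and $2\alpha/(\alpha+u)$, respectively.

By [22], $\mu$ has density proportional to $\Delta(\mu)^\beta e^{-2\alpha\sum\mu_k}$. The spectral weights at the first basis vector are independent of $\mu$ and Dirichlet distributed with parameters $\beta/2$.

The spike adds to the $(1,1)$ entry an independent gamma variable of shape $N$ and rate $\alpha+u$. So the $\lambda_k$ solve $\sum_j\gamma_j/(x-\mu_j)=1$, with independent gamma variables $\gamma_j$ of shape $\beta/2$ and rate $\alpha+u$. Their conditional density on the interlacing region is [15]
$$C_n(\alpha+u)^N\,\Delta(\lambda)\Delta(\mu)^{1-\beta}\prod_{i,j}|\lambda_i-\mu_j|^{\beta/2-1}e^{-(\alpha+u)\sum(\lambda_k-\mu_k)} .$$
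This gives (9) and the first two assertions.

Theorem 1.1 of [13] gives joint convergence of the top eigenvalues, for several spike values at once, to those of $\mathcal H_\beta$ with the corresponding boundary conditions. Here the edge is $L+o(1)$ and the scale factor tends to $\beta\ell/2$. The two boundary parameters are $+\infty$ and
$$\lim_{n\to\infty}(n/4)^{1/3}\frac{2u}{\alpha+u}=\ell u .$$
A zero spike is covered by taking positive spikes that tend to zero fast enough. For $\beta=4$, $p$ is a half-integer. The proof in [13] uses only the bidiagonal model and applies to real $p$, as does the one in [12]. ∎

### 2. Proof of Lemma 2(a)

By translation we may take $L=0$. Then
$$\mathsf R(x,x')=\oint\!\!\oint\frac{[q_0,q_1](z,w)}{z+w}\,\rho(z)^N\rho(w)^Ne^{-zx-wx'}\frac{dz\,dw}{(2\pi i)^2},$$
and we may orient both circles counterclockwise. For $\zeta$ inside the circles, the pairing of $e^{-wx}$ with $T_0^ue^{-\zeta x}$ on $\mathbb R_+$ is
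$$\frac1{(w+u)(w+\zeta)}\quad(\beta=2),\qquad\frac{\zeta-w}{(w+\zeta)(w+u)(\zeta+u)}\quad(\beta=4).$$

Evaluate the $w$ integral by the residues outside the circle. These lie at $-z$ and $-\zeta$. For $\beta=4$ there are also residues at $0$ and $\infty$, which cancel because $N$ is even. Using $\rho(-z)=1/\rho(z)$, we find
$$\mathsf R\,T_0^ue^{-\zeta x}=\oint k(z,\zeta)\,\frac{1-\rho(z)^N\rho(\zeta)^{-N}}{z-\zeta}\,e^{-zx}\frac{dz}{2\pi i},$$
with $k=1$ for $\beta=2$ and $k=\frac{(z+u)(z+\zeta)}{2z(\zeta+u)}$ for $\beta=4$.

Since $k(\zeta,\zeta)=1$, the right side is $e^{-\zeta x}+O((\zeta-\alpha)^N)$. Differentiating up to $N-1$ times at $\zeta=\alpha$ proves the first identity.

For the second identity, the pairing of $e^{-wx}$ with $e^{-ux}$ is $1/(w+u)$. In both cases the $w$ integral equals $q_0(z)(1-\rho(z)^{-N})$. The counterclockwise $z$ integral then gives $-p_0$.

### 3. Proof of Lemma 2(b) and (c)

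Each $q_j$ is a linear combination of $z^{-1}$, $1$ and $z$. For these three functions, the transform $\int p(x)e^{zx}dx$ of (12) is $e^{-Lz}$ times, respectively,
$$(\rho^N-1)/z,\qquad\rho^N-1,\qquad z\rho^N-z-2N\alpha .$$
By Plancherel's theorem, it suffices to control these transforms in $L^2$ on the lines $z=\gamma+i\eta$, for $\gamma\in\{c,K\}$.

On such a line, $\log|\rho|=\operatorname{artanh}\frac{2\alpha\gamma}{\alpha^2+\gamma^2+\eta^2}$. It follows that
$$|F_N(z)|\le C\exp\big(-\tfrac12t\gamma\min(\eta^2,\alpha^2)\big).$$

For $|\eta|\le\alpha$, the term containing $F_N$ has a Gaussian bound and converges pointwise. The subtracted terms are at most $C\gamma^{-1}\alpha^4e^{-L\gamma}$.

For $|\eta|\ge\alpha$, the whole transform is at most $C(N\alpha)^2e^{-L\gamma/2}/|\eta|$. This follows from the last display when $|\eta|\le N\alpha$, and from the expansion of $\rho^N$ at infinity otherwise.

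Since $L=t\alpha^2$, any power of $\alpha$ times $e^{-L\gamma/2}$ is at most $C\gamma^{-C}$, and tends to zero for fixed $\gamma$. This proves the statements about $p_j$. Those about $\mathsf R$ follow from (13) and $\|p(\cdot+r)\|_{\mathcal H}\le e^{-cr}\|p\|_{\mathcal H}$. ∎

## Appendix C: Proof of (18)

Introduce $\eta=-\log s-y(x)\in(0,\infty)$, so that $e^{-x}=s\,(2\sinh\frac\eta2)^2$. The transform of $T_s^u$ itself becomes $s^{z+w}I$, where
$$I=\int_0^\infty\!\!\int_0^\infty\operatorname{sgn}(\eta'-\eta)\,e^{-u|\eta'-\eta|}\,(2\sinh\tfrac\eta2)^{2z}(2\sinh\tfrac{\eta'}2)^{2w}\,d\eta\,d\eta' .$$
This converges for $-\frac14<\operatorname{Re}z,\operatorname{Re}w<0$.

We first check that $\hat G$ is the analytic continuation of $s^{z+w}I$. Split both integrals according to the sign of $m=\max(x,x')$, and integrate $T_0^u$ explicitly. Each of them then equals
$$\int_{m>0}e^{-zx-wx'}T_s^u+\int_{m<0}e^{-zx-wx'}G-\frac1{z+w}\Big(\frac1{u-w}-\frac1{u-z}\Big).$$
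The two integrals converge absolutely and are analytic for $-\frac12<\operatorname{Re}z,\operatorname{Re}w<\min(u,\frac12)$. It therefore suffices to compute $I$.

A beta integral gives $\int_0^\infty e^{-k\eta}(2\sinh\frac\eta2)^{2z}d\eta=B_z(k)$. By Parseval's formula, $I=I_-$, where
$$I_\pm=\int_{i\mathbb R}\Big(\frac1{u+k}-\frac1{u-k}\Big)B_z(k)B_w(\pm k)\frac{dk}{2\pi i}.$$
The bracket is odd in $k$, so only the odd part of the product contributes.

The reflection formula gives
$$B_z(k)=-\pi^{-1}\,\Gamma(1+2z)\Gamma(k-z)\Gamma(-k-z)\,\sin\pi(z+k),$$
and the product of Gamma functions is even in $k$. The odd part of $\sin\pi(z+k)\sin\pi(w\pm k)$ is $\frac12\sin2\pi k\,\sin\pi(w\pm z)$. Hence
$$I_-=\frac{\sin\pi(w-z)}{\sin\pi(w+z)}\,I_+ .$$

In the right half-plane, $B_z(k)B_w(k)$ is analytic and decays. Closing the contour there, we meet only the pole at $k=u$, so $I_+=-B_z(u)B_w(u)$. This proves (18). ∎

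## References

[1] G. Barraquand and P. Le Doussal, Phys. Rev. E 104, 024502 (2021), arXiv:2104.08234.

[2] M. Kardar, Phys. Rev. Lett. 55, 2235 (1985).

[3] J. Baik, G. Ben Arous and S. Péché, Ann. Probab. 33, 1643 (2005).

[4] J. Baik and E. Rains, Duke Math. J. 109, 1 and 205 (2001).

[5] G. Barraquand and S. Wang, arXiv:2108.08737.

[6] A. Borodin and V. Gorin, SIGMA 12, 102 (2016).

[7] V. Gorin and S. Sodin, J. Math. Phys. Anal. Geom. 14, 286 (2018).

[8] G. Barraquand, A. Borodin, I. Corwin and M. Wheeler, Duke Math. J. 167, 2457 (2018).

[9] S. Parekh, Commun. Math. Phys. 365, 569 (2019).

[10] A. Krajenbrink and P. Le Doussal, SciPost Phys. 8, 035 (2020).

[11] T. Imamura, M. Mucciconi and T. Sasamoto, arXiv:2204.08420.

[12] J. Ramírez, B. Rider and B. Virág, J. Amer. Math. Soc. 24, 919 (2011).

[13] A. Bloemendal and B. Virág, Probab. Theory Relat. Fields 156, 795 (2013), arXiv:1011.1877.

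[14] P. Y. Gaudreau Lamarre and M. Shkolnikov, Ann. Inst. H. Poincaré Probab. Statist. 55, 1402 (2019).

[15] P. Forrester and E. Rains, Probab. Theory Relat. Fields 131, 1 (2005).

[16] A. Borodin, I. Corwin and P. Ferrari, Commun. Pure Appl. Math. 67, 1129 (2014). Earlier forms are in T. Imamura and T. Sasamoto, J. Phys. A 44, 385001 (2011), and I. Corwin and J. Quastel, Ann. Probab. 41, 1243 (2013).

[17] C. Tracy and H. Widom, J. Stat. Phys. 92, 809 (1998).

[18] J. Baik, G. Barraquand, I. Corwin and T. Suidan, Ann. Probab. 46, 3015 (2018).

[19] Y. Domar, Ark. Mat. 3, 429 (1957).

[20] T. Alberts, K. Khanin and J. Quastel, Ann. Probab. 42, 1212 (2014); X. Wu, arXiv:1804.09815; G. Barraquand and I. Corwin, arXiv:2203.11037. The form used here is Theorem 2.1 of S. Das, J. He and R. Tao, arXiv:2612.22858.

[21] S. Parekh, arXiv:1901.09449.

[22] I. Dumitriu and A. Edelman, J. Math. Phys. 43, 5830 (2002).
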